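# Shadowing Stochastic Dynamics for All Time with Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Tang and Kim proved that a one-layer recurrent neural network with Gaussian input approximates a stochastic system over finitely many steps, with probability close to one. For a class of ergodic systems that includes double-well Langevin dynamics, we prove that the same architecture achieves a prescribed accuracy *at all times simultaneously, with probability one*, under a suitable coupling of the noises. No contraction is assumed, and the network can be chosen ergodic. Strong and weak convergence follow, uniformly in time. For systems on $[0,1]^M$, $M\ge2$, whose transition density is only assumed bounded above and below, $\epsilon^{-M}$ neurons suffice for accuracy $\epsilon$, up to logarithmic factors. This is optimal for polynomially bounded weights.

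## 1 Introduction

Recurrent neural networks (RNNs) driven by white noise serve as surrogate models of stochastic dynamics, often over times much longer than the training data. Building on Schäfer and Zimmermann [2], Zhu, Tang and Kim [1] supported this practice with a universal approximation theorem (UAT) for a finite horizon. They left open weak and strong convergence and the ergodicity of the network. The recent sequel [3] also notes that the theorem gives no guarantee for long-time statistics. Two strategies have been used to reach long times.

In the 'contraction' strategy, the target forgets its state when the input is held fixed. This underlies the UATs for fading-memory and stable systems [4, 5] and for causal functions of a stationary input [6]. The closest result is that of Bishop [7]. If the system contracts exponentially in $k$-th mean, a deep ReLU RNN makes $\sup_t\mathrm E|\hat y_t-y_t|^k$ arbitrarily small.

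The 'mixing' strategy uses only that the *law* of the target forgets its initial state. It gives error bounds for invariant statistics of learned diffusions [8] and operator-norm approximations by hidden Markov models [9]. It also gives couplings under which two paths are close outside a small fraction of the time [10, 11, 12]. On finite intervals, Tupper [13] related approximation in law to shadowing.

These estimates for stochastic systems allow large errors to occur infinitely often along a trajectory. Our results differ in three respects: (I) the error is small at every time on almost every trajectory; (II) the target may be multistable or chaotic, and the network is the one-layer model of [1]; (III) for bounded transition densities we determine the width, without any smoothness assumption.

Section 2 states the all-time UAT and its version for stochastic differential equations (SDEs). Section 3 treats the width. Section 4 gives applications and examines the hypotheses. The proofs are in Appendices A–C.

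## 2 RNN as an All-Time Approximator for Stochastic Dynamics

Let $x_t\in\mathbb R^I$ be i.i.d. standard Gaussian vectors. The target is
$$s_{t+1}=g(s_t,x_t),\qquad y_t=h(s_t),\tag{1}$$
with $s_t\in\mathbb R^M$ and $y_t\in\mathbb R^N$. An RNN of width $H$ is
$$r_{t+1}=\sigma(Ar_t+Bx_t-\theta),\qquad \hat y_t=Cr_t,\qquad r_t\in\mathbb R^H.\tag{2}$$
Both initial states are deterministic. The sigmoid $\sigma$ is any fixed bounded, nondecreasing, nonconstant function, applied componentwise. The main theorem of [1] can be put as follows.

**Theorem 1** (Zhu, Tang and Kim [1]). *Let $g$ be locally Lipschitz and $h$ continuous. For all $\epsilon>0$ and $T<\infty$, some RNN driven by the same input as (1) satisfies*
$$\Pr\Big[\max_{1\le t\le T}|\hat y_t-y_t|>\epsilon\Big]\le\epsilon.\tag{3}$$

Three points deserve attention.

1. The network depends on $T$ and is uncontrolled afterwards.
2. The exceptional event may contain the rare events one wishes to simulate.
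3. The two systems share their noise, although a generative model only needs the right law.

Relaxing the third point removes the first two limitations.

**Definition 1.** An RNN *$\epsilon$-shadows* (1) if the two systems can be realized on one probability space, each driven by its own i.i.d. standard Gaussian sequence, so that
$$\Pr\Big[\sup_{t\ge1}|\hat y_t-y_t|\le\epsilon\Big]=1.$$

The two noise sequences may depend on each other. Shadowing is therefore a property of the laws of the two infinite output paths.

Let $P(s,\cdot)$ be the law of $g(s,x_0)$. We use two assumptions.

- **(A1)** The map $s\mapsto P(s,\cdot)$ is continuous in total variation. The measures $P(s,\cdot)$ are mutually equivalent and have full support.
- **(A2)** There is a continuous $U\ge1$ such that $PU$ is locally bounded and, as $|s|\to\infty$, $U(s)\to\infty$ and $PU(s)/U(s)\to0$.

Assumption (A2) is a drift condition of Donsker–Varadhan type, as in [9]. Neither assumption concerns the stability of trajectories. For example, both hold for $g(s,x)=F(s)+x$ with any bounded continuous $F$.

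**Theorem 2** (All-time UAT for RNN with Gaussian inputs). *Let $g$ be Borel, with $s\mapsto g(s,x_0)$ continuous in probability, and assume (A1) and (A2). Let $h$ be bounded and continuous. For all $\epsilon>0$ and $T<\infty$ there is a single RNN with the following properties.*

1. *It $\epsilon$-shadows (1).*
2. *When driven by the same input as (1), it satisfies (3).*
3. *If $\sigma$ has a uniformly continuous derivative, its hidden state has a unique invariant law, to which it converges in distribution from every initial state. Two copies with the same input approach each other exponentially fast almost surely.*

The output of (2) is bounded, so $h$ must be bounded in part 1. Unbounded observables are treated in Section 4.1.

The proof gives each network state a random label from a finite cover by overlapping sets. We then label the exact trajectory so that its label sequence has *exactly* the same law. This is possible because small amounts of probability can be passed between labels through the overlaps. Identifying the two label sequences yields the coupling.

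**UAT for SDEs.** Consider $\mathrm dX=b(X)\,\mathrm dt+\Sigma(X)\,\mathrm d\mathcal W$ with locally Lipschitz coefficients, generator $\mathcal L$ and transition kernels $P_\tau$.

**Proposition 1** (All-time UAT for Itô diffusions). *Suppose that every $P_\tau$, $\tau>0$, is strong Feller and gives positive probability to each nonempty open set from each point. Suppose that some $C^2$ function $U\ge1$ satisfies $U\to\infty$ and $\mathcal LU/U\to-\infty$ at infinity. Then, for every fixed $\tau>0$, the exact samples $X(t\tau)$ have the law of a system (1) with $I=1$ that satisfies the hypotheses of Theorem 2.*

The step $\tau$ need not be small, and one scalar input suffices in every dimension.

## 3 Network Width

Theorem 2 is qualitative. For $\kappa>1$, let $\mathcal D_{M,\kappa}$ be the class of systems with state space $[0,1]^M$ whose kernel has a Borel density satisfying
$$\kappa^{-1}\le p(s,s')\le\kappa .$$
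No continuity of $p$ or $g$ is required.

**Theorem 3** (Optimal width). *Let $M\ge2$ and let $\epsilon$ be sufficiently small.*

1. *Every system in $\mathcal D_{M,\kappa}$ with 1-Lipschitz $h$ is $\epsilon$-shadowed by an RNN with one scalar input and*
$$H\le C_{M,\kappa}\,\epsilon^{-M}\log^3(1/\epsilon).$$
*For the tanh and logistic sigmoids, its parameters are bounded by a polynomial in $1/\epsilon$ and $|h(0)|$.*
2. *Let $\sigma$ be Lipschitz and $h(s)=s$. Suppose every system in $\mathcal D_{M,\kappa}$ is $\epsilon$-shadowed, even just for $t=1,2$, by an RNN with at most $H$ neurons and $H$ inputs whose parameters, including $r_0$, are bounded by $b\ge1$. Then*
$$H^2\log(Hb/\epsilon)\ge c_{M,\kappa,\sigma}\,\epsilon^{-2M}.$$

For tanh networks with polynomially bounded weights, the optimal width is thus $\epsilon^{-M}$ up to logarithms. On this class, an infinite horizon costs only a polylogarithmic factor more than two steps.

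## 4 Applications

### 4.1 Long-Time Statistics

Write $[y]_R$ for the projection of $y$ onto the ball of radius $R$.

**Proposition 2** (Strong and weak convergence). *Let $g$ be as in Theorem 2, and let $h$ be continuous with $|h|^k=o(U)$ for some $k\ge1$. For each $\epsilon>0$ and all large $R$, there are an RNN and a coupling with*
$$\sup_{t\ge1}|\hat y_t-[y_t]_R|\le\epsilon\ \text{ a.s.},\qquad \sup_{t\ge1}\big(\mathrm E|\hat y_t-y_t|^k\big)^{1/k}\le2\epsilon .$$
*As $\epsilon\to0$, all mixed moments of order at most $k$ converge uniformly in all their time arguments.*

*Proof.* By (A2), $PU\le U/2+\text{const}$, so $\sup_t\mathrm EU(s_t)<\infty$. Also $\sup|h-[h]_R|^k/U\to0$ as $R\to\infty$. Apply Theorem 2 to $[h]_R$, and use Hölder's inequality for the moments. ∎

Together with part 3 of Theorem 2, this answers the closing question of [1] for systems satisfying (A1) and (A2).

### 4.2 Transition Dynamics and Rare Events

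Consider the Langevin equation
$$\mathrm dq=p\,\mathrm dt,\qquad \mathrm dp=-(\nabla V(q)+\gamma p)\,\mathrm dt+\varsigma\,\mathrm d\mathcal W,\qquad\gamma,\varsigma>0,$$
where $V\ge0$ is smooth and $q\cdot\nabla V\ge c|q|^2-c'$ with $c>0$. This includes the Fermi–Pasta–Ulam oscillator and the double well of [1]. Its kernels are strong Feller with almost everywhere positive densities [14]. For $F=V+\frac14|p|^2+\frac14|p+\gamma q|^2$ and $U=e^{aF}$,
$$\frac{\mathcal LU}{U}=-\frac{a\gamma}2\big(|p|^2+q\cdot\nabla V\big)+\frac{a^2\varsigma^2}{2}\Big|p+\frac\gamma2q\Big|^2+\text{const}.$$
This tends to $-\infty$ when $a>0$ is small. Propositions 1 and 2 therefore apply to all polynomial observables and all $k$.

For a scalar path $y$, let $N_T^y(u,v)$ count the passages from $(-\infty,u]$ to $[v,\infty)$ during times $1,\dots,T$. Take $2\epsilon<v-u$ and $R>\max(|u|,|v|)+\epsilon$ in Proposition 2. Then, almost surely,
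$$N_T^{y}(u-\epsilon,v+\epsilon)\le N_T^{\hat y}(u,v)\le N_T^{y}(u+\epsilon,v-\epsilon)\qquad\text{for all }T.$$
The transition rates of the network thus lie between exact rates for slightly shifted thresholds. There is no additive error, however rare the transitions are.

### 4.3 Further Assessment of the Hypotheses

**Proposition 3** (Two obstructions).

1. *Some system satisfying the hypotheses of Theorem 2 has $\sup_t|\hat y_t-y_t|\ge1/2$ almost surely for every RNN driven by the same input.*
2. *Let $\sigma$ be Lipschitz. There is a system with smooth $g$ and bounded Lipschitz $h$ that no RNN $\frac14$-shadows, although it satisfies (A1) and $PU\le2^{-1/2}U+\mathrm{const}$ for $U=1+|s|^{1/2}$.*

The change of noise is therefore unavoidable, and (A2) cannot be weakened to the usual drift condition for geometric ergodicity.

## 5 Conclusion

A one-layer RNN can follow an ergodic stochastic system forever, with probability one, and for bounded densities it can do so at nearly optimal width. These results concern representation and do not address training. They do not cover singular one-step kernels, such as the Euler–Maruyama kernel of the Langevin equation, although they cover its exact solution. The optimal width for $M=1$ remains open.

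## Appendix A. All-Time Universal Approximation Theorem

For a signed measure $\mu$, we write $\mu(f)=\int f\,\mathrm d\mu$, $\mu P=\int\mu(\mathrm ds)P(s,\cdot)$ and $\|\mu\|_W=|\mu|(W)$. In particular, $\|\mu\|_1$ is the total variation norm. The measure with density $f$ with respect to $\mu$ is $f\mu$.

### A.1 Matching a Label Process

Let $(\phi_a)$ be a finite family of nonnegative Borel functions with sum one. Let $(L_t)_{t\ge1}$ be a process with values in the index set. For a word $w$ of length $t-1$, put
$$\beta_w(a)=\Pr[L_t=a\mid L_1\cdots L_{t-1}=w],$$
and assume these numbers are positive. The next lemma is in the spirit of intertwining [15], except that a label may look one step ahead.

**Lemma 1.** *Suppose that to each word $w$ are assigned a probability measure $\pi_w$ and signed measures $j_{ab}=-j_{ba}$, with $\pi_\emptyset=P(s_0,\cdot)$ and*
$$|j_{ab}|\le(\phi_a\phi_b\pi_w)P,\qquad \beta_w(a)\,\pi_{wa}=(\phi_a\pi_w)P+\sum_bj_{ab}.\tag{A.1}$$
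*Then the $P$-chain $(s_t)$ can be coupled with $(L_t)$ so that $\phi_{L_t}(s_t)>0$ for all $t\ge1$ almost surely.*

*Proof.* Choose densities $u_{ab}=-u_{ba}\in[-1,1]$ of $j_{ab}$ with respect to $(\phi_a\phi_b\pi_w)P$. Given the chain and the previous labels $w$, draw $L_t=a$ with probability
$$\phi_a(s_t)\Big(1+\sum_b\phi_b(s_t)\,u_{ab}(s_{t+1})\Big).$$
These numbers are nonnegative, and they sum to one by antisymmetry.

Suppose $s_t$ has conditional law $\pi_w$ given $w$, as it does for $t=1$. The word $w$ depends only on $s_1,\dots,s_t$ and independent randomness. Hence $(s_t,s_{t+1})$ has conditional law $\pi_w(\mathrm ds)P(s,\mathrm ds')$. By (A.1),
$$\Pr[L_t=a,\ s_{t+1}\in\cdot\mid w]=\beta_w(a)\,\pi_{wa}.$$
This continues the induction and shows that the labels have the prescribed law. ∎

The inequality in (A.1) makes the right side of the equation nonnegative. When we use the equation to define $\pi_{wa}$, only its total mass needs checking.

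### A.2 Stability of the Path Law

**Theorem 4.** *Let $P$ satisfy (A1) and (A2). Let $Q_n$ be Markov kernels such that*

- **(B1)** *$Q_n(z_n,\cdot)\to P(z,\cdot)$ weakly whenever $z_n\to z$;*
- **(B2)** *$\sup_nQ_nU$ is locally bounded and is $o(U)$ at infinity.*

*Let $h$ be bounded and continuous, and let $\epsilon>0$. For all large $n$, the $P$-chain $(s_t)$ and the $Q_n$-chain $(\hat s_t)$ started at $s_0$ can be coupled so that $\sup_t|h(s_t)-h(\hat s_t)|\le\epsilon$ almost surely.*

*Proof.* Write $Q=Q_n$ and $\bar U=\max(PU,\sup_nQ_nU)$. All constants below are independent of $n$ and of the word $w$.

Weak convergence is uniform over any uniformly bounded equicontinuous family $\mathcal F$ [18]. Arguing along convergent subsequences of points, (A1) and (B1) therefore give
$$\sup_{f\in\mathcal F}|Q_nf-Pf|\to0\quad\text{locally uniformly}.\tag{A.2}$$
By (A1), $\{Pf:|f|\le1\}$ is such a family.

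**Step 1: labels.** Cover the closure of $h(\mathbb R^M)$ by finitely many open balls of diameter $\epsilon$. Compose a subordinate partition of unity with $h$, and discard the functions that vanish identically. The resulting continuous functions $\phi_a$ satisfy
$$\phi_a(s)\phi_a(s')>0\ \Longrightarrow\ |h(s)-h(s')|\le\epsilon.\tag{A.3}$$
Write $a\sim b$ if $\phi_a\phi_b\not\equiv0$, allowing $a=b$. This graph is connected because $\mathbb R^M$ is connected.

Choose a continuous $0\le\chi\le1$ with compact support $K_0$ such that $\psi_{ab}=\chi\phi_a\phi_b\not\equiv0$ whenever $a\sim b$. For compact $K$, put
$$\ell(\mu)=\min_{a\sim b}\mu(\psi_{ab}),\qquad c_K=\tfrac12\min_{a\sim b}\min_KP\psi_{ab}>0 .$$
By (A.2), $Q\psi_{ab}\ge c_K$ on $K$ for large $n$.

Given the $Q$-chain, draw labels independently, with $L_t=a$ having probability $\phi_a(\hat s_t)$. Let $\rho_w$ and $\hat\pi_w$ be the laws of $\hat s_{t-1}$ and $\hat s_t$ given the first $t-1$ labels $w$. Then
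$$\rho_\emptyset=\delta_{s_0},\qquad\hat\pi_w=\rho_wQ,\qquad\beta_w(a)=\hat\pi_w(\phi_a),\qquad\rho_{wa}=\phi_a\hat\pi_w/\beta_w(a).$$

**Step 2: tightness for every label history.** Drift conditions like (A2) play a similar role in filter stability [16]. Choose a compact $K_1\ni s_0$ and $b_0$ with $\bar U\le\frac12c_{K_0}U+b_01_{K_1}$. For a probability measure $\mu$ and $\nu=(\phi_a\mu)Q$, we have, for large $n$,
$$\ell(\nu)\ge c_{K_0}\ell(\mu),\qquad\ell(\nu)\ge c_{K_1}\mu(\phi_a1_{K_1}),\qquad\nu(U)\le\tfrac12c_{K_0}\mu(U)+b_0\mu(\phi_a1_{K_1}).$$
Hence, if $\ell(\mu)>0$,
$$\frac{\nu(U)}{\ell(\nu)}\le\frac12\,\frac{\mu(U)}{\ell(\mu)}+\frac{b_0}{c_{K_1}}.$$
This ratio is unchanged by normalization, and it is at most $\bar U(s_0)/c_{K_1}$ for $\hat\pi_\emptyset$. So it is bounded by a constant $\Lambda\ge U(s_0)$ for all $\hat\pi_w$. Since $\beta_w(a)\ge\ell(\hat\pi_w)$,
$$\beta_w(a)\ge1/\Lambda,\qquad\rho_w(U)\le\Lambda.\tag{A.4}$$

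**Step 3: a contracting norm.** We follow [17]. Put $V=\sqrt U$, so that $PV\le V/4+b_1$ for some $b_1>0$. Let $S=V(s)+V(s')$. By (A1), there is $\gamma\in(0,1]$ with $\|P(s,\cdot)-P(s',\cdot)\|_1\le2-2\gamma$ on the compact set $\{S\le16b_1\}$.

Set $D=2b_1/\gamma$, $W=D+V$ and $\alpha=1-\gamma/2$. Treating $S\le16b_1$ and $S>16b_1$ separately gives
$$\|P(s,\cdot)-P(s',\cdot)\|_W\le(2-\gamma)D+S/2\le\alpha\,(W(s)+W(s')).$$
Integrating against $e^+(\mathrm ds)e^-(\mathrm ds')/e^+(1)$ yields
$$\|eP\|_W\le\alpha\|e\|_W\qquad\text{whenever }e(1)=0.\tag{A.5}$$
We also record the Cauchy–Schwarz bound
$$\|\mu\|_W\le(D+1)\sqrt{\|\mu\|_U\|\mu\|_1}.\tag{A.6}$$

**Step 4: the one-step defect.** Put
$$R_{w,a}=\big(\phi_a(\rho_wP-\rho_wQ)\big)P,\qquad\delta_n=\sup_{w,a}\|R_{w,a}\|_W.$$
For $|f|\le1$, we have $R_{w,a}(f)=\rho_w\big((P-Q)(\phi_aPf)\big)$. By (A.2) and the tightness in (A.4), $\sup_{w,a}\|R_{w,a}\|_1\to0$. The norms $\|R_{w,a}\|_U$ are bounded, by (A.4) and the boundedness of $\bar U/U$. Thus (A.6) gives $\delta_n\to0$.

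**Step 5: truncating the kernel.** Let $\Omega$ be the set of measures $\omega=\bigwedge_{a\sim b}\mu_{ab}P$, where the $\mu_{ab}$ are probability measures on $K_0$ and $\wedge$ denotes the minimum of measures. By equicontinuity, $\mu\mapsto\mu P$ is continuous from the weak topology to total variation. So $\Omega$ is compact in total variation. Each $\omega\in\Omega$ is equivalent to every $P(s,\cdot)$. On $\Omega$, the mass $\omega(1)$ is bounded away from zero and $\omega(W)$ is bounded.

We claim that there is $C_1$ such that each $\omega\in\Omega$ admits a Markov kernel $\tilde P$ with
$$\tilde P(s,\cdot)\le C_1\omega,\qquad\|\tilde P(s,\cdot)-P(s,\cdot)\|_W\le\frac{1-\alpha}{2\Lambda}W(s)\quad\text{for all }s.\tag{A.7}$$
Let $m_k(s,\omega)=\|(P(s,\cdot)-k\omega)^+\|_1$, and take
$$\tilde P(s,\cdot)=P(s,\cdot)\wedge k\omega+m_k(s,\omega)\,\omega/\omega(1).$$
By (A.6), the norm in (A.7) is at most a constant times $\sqrt{PU(s)\,m_k(s,\omega)}$. By (A2), this is small enough outside a compact set $K$, for every $k$. On $K\times\Omega$, the continuous functions $m_k$ decrease to zero, hence uniformly by Dini's theorem. A large $k$ proves the claim.

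**Step 6: construction of $\pi_w$.** We construct probability measures $\pi_w=\rho_wP+e_w$ satisfying (A.1) and
$$\|e_w\|_W\le C_2\delta_n,\tag{A.8}$$
where $C_2$ is fixed below. Start with $e_\emptyset=0$. Given $\pi_w$, write $\beta_a=\beta_w(a)$.

By (A.4), $\rho_w$ gives mass at least $1/2$ to $K_2=\{U\le2\Lambda\}$. So $\ell(\rho_wP)\ge c_{K_2}$, and $\ell(\pi_w)\ge c_{K_2}/2$ for large $n$. Taking $\mu_{ab}=\psi_{ab}\pi_w/\pi_w(\psi_{ab})$ gives an $\omega\in\Omega$ with
$$(\phi_a\phi_b\pi_w)P\ge\tfrac12c_{K_2}\,\omega\qquad(a\sim b).\tag{A.9}$$
With the corresponding $\tilde P$, define
$$f_a=(\beta_a-\phi_a)e_w-R_{w,a}(1)\,\delta_{s_0},\qquad d_a=f_a\tilde P.$$
Then $\sum_af_a=0$ and $\|f_a\|_W\le\|e_w\|_W+W(s_0)\delta_n$. Consequently,
$$\sum_ad_a=0,\qquad|d_a|\le C_1(C_2+W(s_0))\,\delta_n\,\omega.$$

Fix a spanning tree of the label graph. For a tree edge $ab$, let $j_{ab}$ be the sum of the $d_c$ over the component containing $a$ when that edge is removed. Put $j_{ab}=0$ for other pairs. Then $j$ is antisymmetric and $\sum_bj_{ab}=d_a$. By (A.9), the inequality in (A.1) holds for large $n$.

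Since $(\phi_a\pi_w)P=\beta_a\rho_{wa}P+R_{w,a}+(\phi_ae_w)P$, the equation in (A.1) defines $\pi_{wa}=\rho_{wa}P+e_{wa}$ with
$$e_{wa}=e_wP+\beta_a^{-1}\Big[R_{w,a}-R_{w,a}(1)P(s_0,\cdot)+f_a(\tilde P-P)\Big].$$
This has mass zero, so $\pi_{wa}$ is a probability measure. By (A.4), (A.5) and (A.7),
$$\|e_{wa}\|_W\le\frac{1+\alpha}2\|e_w\|_W+C_3\delta_n,$$
where $C_3$ does not depend on $C_2$. The choice $C_2=2C_3/(1-\alpha)$ preserves (A.8). None of the conditions on $n$ depends on $w$.

Lemma 1 now gives the $P$-chain a label sequence with the same law as that of the $Q$-chain. Draw this sequence once, and draw each chain from its conditional law given the sequence. The theorem follows from (A.3). ∎

### A.3 Construction of the Network

Gaussian inputs eventually leave every compact set, so we need approximation on the whole space. The uniform part of the next lemma goes back to Ito [19].

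**Lemma 2.** *Let $d\ge2$. Every $f\in C_c^\infty(\mathbb R^d)$ is a uniform limit on $\mathbb R^d$ of finite sums $\sum_ic_i\sigma(a_i\cdot z-\theta_i)$. If $\sigma'$ is uniformly continuous, the gradients can be made to converge uniformly too.*

*Proof.* Fourier inversion gives
$$f(z)=\int_{S^{d-1}}F_\omega(\omega\cdot z)\,\mathrm d\omega,\qquad F_\omega(u)=(2\pi)^{-d}\,\mathrm{Re}\int_0^\infty\hat f(\varrho\omega)e^{i\varrho u}\varrho^{d-1}\mathrm d\varrho.$$
The functions $F_\omega(u)$ and $F_\omega'(u)$ are bounded and jointly continuous. Integration by parts shows that, given $\eta>0$, both have modulus at most $\eta$ for $|u|\ge u_0$, uniformly in $\omega$.

Take Riemann sums over the sphere. If $R$ is large and the mesh is small, then for every $|z|\ge R$ the cells meeting $\{\omega:|\omega\cdot z|<u_0\}$ have total measure at most $\eta$. For such $z$, the integral, the sum and their gradients are all $O(\eta)$. On $|z|\le R$, the sums converge in $C^1$. It therefore suffices to approximate each $F_\omega$, and hence each $\varphi\in C_c^\infty(\mathbb R)$.

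Scale $\sigma$ to have total increase one. Then $\int\varphi'(v)\sigma(k(u-v))\,\mathrm dv$ is the convolution of $\varphi$ with a probability measure that concentrates at zero as $k\to\infty$. It converges to $\varphi$ in $C^1(\mathbb R)$. For fixed $k$, its Riemann sums in $v$ converge uniformly in $u$, because the integrand has uniformly bounded variation. Their derivatives converge uniformly when $\sigma'$ is uniformly continuous. ∎

**Proof of Theorem 2.** Translate so that $s_0=0$. Choose radii $R_n\to\infty$ whose spheres are null for $P(0,\cdot)$, and set $g_n=g\,1_{\{|g|\le R_n\}}$. Then $s\mapsto g_n(s,x_0)$ is continuous in $L^1$.

Let $0<\eta_n\le1/n$. A partition of unity in $s$, with mollification and cutoff in $x$, gives a smooth, compactly supported $G_n$ such that
$$|G_n|\le R_n,\qquad\sup_{|s|\le R_n+1}\mathrm E|G_n(s,x_0)-g_n(s,x_0)|\le\eta_n.$$
The function $h\circ G_n-h(0)$ is continuous and compactly supported, and a constant needs only one neuron. By Lemma 2, there are networks with a pooled hidden layer,
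$$\hat G_n=Z\sigma(A's+Bx-\theta),\qquad\hat H_n=C\sigma(A's+Bx-\theta),$$
that are everywhere within $\eta_n$ of $G_n$ and $h\circ G_n$, respectively.

As in [1, 2], take $A=A'Z$ and $r_0=0$. Then $\hat s_t=Zr_t$ satisfies
$$\hat s_{t+1}=\hat G_n(\hat s_t,x_t),\qquad\hat y_{t+1}=\hat H_n(\hat s_t,x_t),\qquad|\hat s_t|\le R_n+1.$$
Let $Q_n(s,\cdot)$ be the law of $\hat G_n(s,x_0)$ for $|s|\le R_n+1$, and $P(s,\cdot)$ otherwise. Both $h$ and $U$ are bounded and uniformly continuous on this ball. So, for $\eta_n$ small enough,
$$\sup_{t\ge1}|\hat y_t-h(\hat s_t)|\le2/n,\qquad Q_nU\le PU+U(0)+1.$$
Moreover,
$$z_n\to z\quad\Longrightarrow\quad\hat G_n(z_n,x_0)\to g(z,x_0)\ \text{ in probability}.\tag{A.10}$$

Thus (B1) and (B2) hold. Apply Theorem 4 with $\epsilon/2$, and draw each noise sequence from its conditional law given the corresponding chain. This proves part 1 for large $n$.

With a common input, (A.10) and the independence of $x_t$ from the past show by induction on $t$ that $\hat s_t\to s_t$ in probability as $n\to\infty$. This proves part 2 for large $n$.

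For part 3, let $\Lambda_n(x)$ be the Lipschitz constant of $\hat G_n(\cdot,x)$. Approximate $G_n$ within $\eta'\le\eta_n$ in $C^1$. Then $\Lambda_n\le\|\nabla G_n\|_\infty+1$ everywhere. Also $\Lambda_n(x)\le\eta'$ for all $x$ outside a compact set determined by $G_n$, an event of positive probability. For small $\eta'$ we get $\mathrm E\log\Lambda_n(x_0)<0$.

The strong law of large numbers now gives exponential merging. Uniformly bounded i.i.d. maps with bounded Lipschitz constants of negative mean logarithm have a unique invariant law, which attracts every initial state [20, Theorem 1.1]. Both conclusions pass to $r_{t+1}$, which is a Lipschitz function of $(\hat s_t,x_t)$. ∎

**Proof of Proposition 1.** A product of two strong Feller kernels is continuous in total variation [21], and $P_\tau=P_{\tau/2}^2$. If $P_\tau(s,\Gamma)>0$ for one $s$, then $P_{\tau/2}(\cdot,\Gamma)$ is positive on a nonempty open set. Hence $P_\tau(s',\Gamma)>0$ for all $s'$. This gives (A1).

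For every $k>0$ there is $b_k\ge0$ with $\mathcal LU\le-kU+b_k$. Itô's formula and localization give $P_\tau U\le e^{-k\tau}U+b_k/k$, which is (A2).

By [22], all laws on $\mathbb R^M$ can be realized as functions of one uniform variable in such a way that weak convergence implies almost sure convergence. Apply this to $P_\tau(s,\cdot)$, and write the uniform variable as a function of a scalar Gaussian. The resulting $g$ is continuous in probability, and so has a jointly Borel version. ∎

## Appendix B. Optimal Width

We first give a stochastic version of the classical simulation of automata by threshold units [23].

**Lemma 3.** *Let $Q(i,j)\ge q>0$, for $0\le i\le m$ and $1\le j\le m$, be transition probabilities. Let $h_1,\dots,h_m$ satisfy $|h_{j+1}-h_j|\le\varrho$, and let $0<\eta\le q/2$. There is an RNN with $m$ neurons and one scalar input, together with indices $i_t$ determined by the input, such that $i_0=0$ and*
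$$|\hat y_t-h_{i_t}|\le2\varrho\quad(t\ge1),\qquad\big\|\Pr[i_{t+1}\in\cdot\mid i_0,\dots,i_t]-Q(i_t,\cdot)\big\|_1\le\eta\quad(t\ge0).$$

*Proof.* A neuron without incoming weights is constant for $t\ge1$ and has an arbitrary initial value. One such neuron supplies an output offset and a separate bias for the first step. After an affine change, we may assume that $\sigma$ has limits $0$ and $1$.

Define $\vartheta_i\in\mathbb R^{m-1}$ by $\Pr[x_0\le\vartheta_{ij}]=Q(i,\{1,\dots,j\})$. Its entries increase with gaps at least $2q$ and have modulus at most $1/q$. Set $\Theta_0=\vartheta_0$ and
$$r_{t+1,j}=\sigma\big(S(x_t-\Theta_{t,j})\big),\qquad1\le j<m.$$
For $t\ge1$, set
$$\Theta_t=\vartheta_1+\sum_jr_{t,j}(\vartheta_{j+1}-\vartheta_j),\qquad\hat y_t=h_1+\sum_jr_{t,j}(h_{j+1}-h_j).$$
By induction, $r_{t,j}$ is nonincreasing in $j$ and $\Theta_t$ is a convex combination of the $\vartheta_i$. So the gaps of $\Theta_t$ are at least $2q$. Define $i_{t+1}=1+\#\{j:\Theta_{t,j}<x_t\}$.

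Put $\zeta=\eta q/(6m^2)$. Choose $S$ so that $\sigma$ is within $\zeta$ of its limits outside $[-S\zeta,S\zeta]$. At most one threshold is within $\zeta$ of $x_t$. Hence $r_{t+1,j}$ is within $\zeta$ of $1_{\{j<i_{t+1}\}}$ for all but at most one $j$, which gives the output bound.

Call step $t$ bad if some threshold is within $\zeta$ of $x_t$. Given the earlier inputs, this has probability at most $m\zeta$. After a good step, $|\Theta_{t+1}-\vartheta_{i_{t+1}}|_\infty\le2m\zeta/q$. The conditional law of $i_{t+2}$ is then within $2m^2\zeta/q$ of $Q(i_{t+1},\cdot)$.

The transition bound is exact for $t=0$. If it holds at time $t$, each value of $i_{t+1}$ has conditional probability at least $q/2$. Given $i_0,\dots,i_{t+1}$, step $t$ is therefore bad with probability at most $2m\zeta/q$. The error at time $t+1$ is at most $(2m^2+4m)\zeta/q\le\eta$. ∎

Let $n=2^J$, and divide $E=[0,1]^M$ into $n^M$ equal cubic cells of volume $v=n^{-M}$. A *block of level $l$* is a dyadic cube with $2^l$ cells per side. A *flow* is an antisymmetric function $j_{ab}$ on pairs of cells sharing a face, and its divergence is $\sum_bj_{ab}$. The next estimate uses the dyadic method of optimal matching [24].

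**Lemma 4.** *Let $F$ be a function on cells with sum zero. Suppose its sum over each block of level $l$ has modulus at most $b\,2^{l(M-1)}$, for every $l$. Then $F$ is the divergence of a flow that is bounded by $8Jb$ and depends linearly on $F$.*

*Proof.* Let $F_l$ be the average of $F$ over blocks of level $l$. Then $F_0=F$, $F_J=0$ and $|F_l|\le b2^{-l}$. The difference $F_l-F_{l+1}$ has sum zero on each block of level $l+1$. Averaging it over one coordinate at a time splits it into $M$ terms bounded by $4b2^{-l}$. The $i$-th term has sum zero along each line of the block in direction $i$. Its partial sums along these lines form a flow in direction $i$ bounded by $8b$. Sum over $l$. ∎

**Proof of Theorem 3, part 1.** Here $\lesssim$ hides constants depending only on $M$ and $\kappa$. Let $\lambda$ be Lebesgue measure on $E$. Put $\delta=c/J$, where $c>0$ will be small.

**Step 1: sampling the states.** Draw $k=\lceil C_0J\delta^{-2}\rceil$ independent uniform points in each cell. List them as $z_1,\dots,z_m$, where $m=kn^M$, along a path that visits each cell once and moves between neighbors. Put $z_0=s_0$. Let $\lambda_m$ be the empirical measure of $z_1,\dots,z_m$, and let $\Delta=\lambda-\lambda_m$.

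For $C_0$ large, we claim that the points and a Borel set $\mathcal N$ can be chosen with $\lambda(\mathcal N)\le\delta v/n$ and
$$\Big|\int_Dp(z_i,s)p(s,s')\,\Delta(\mathrm ds)\Big|\le\delta v\,2^{lM/2},\qquad\Big|\int_Ep(z_i,s)\,\Delta(\mathrm ds)\Big|\le\delta n^{-M/2},\tag{B.1}$$
for all $i$, all $s'\notin\mathcal N$ and all blocks $D$, where $l$ is the level of $D$.

To see this, fix $i,s',D$. If $z_i$ occurs as an integration node, replace that node by an independent copy. This changes the integral by at most $\kappa^2v/k\le\delta v/2$. Given $z_i$, there are now $k2^{lM}$ independent summands, each in $[0,\kappa^2v/k]$. By Hoeffding's inequality, each bound in (B.1) fails with probability at most $2e^{-k\delta^2/(2\kappa^4)}$.

There are at most $2(m+1)n^M$ pairs $(i,D)$. Let $\mathcal N$ be the set of $s'$ for which the first bound fails for some pair. For $C_0=C_0(M,\kappa,c)$ large, $\mathrm E\lambda(\mathcal N)\le\delta v/(4n)$, and the second bound fails for some $i$ with probability at most $1/4$. Markov's inequality proves the claim.

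Since $M\ge2$, we have $2^{lM/2}\le2^{l(M-1)}$ and $n^{-M/2}\le1/n$.

**Step 2: the network and its labels.** Apply Lemma 3 with
$$Q(i,j)=\frac{p(z_i,z_j)}{\sum_{j'}p(z_i,z_{j'})},\qquad q=\frac1{\kappa^2m},\qquad\eta=\min\Big(\frac q2,\frac{\delta v}n\Big),\qquad h_j=h(z_j).$$
Then $|\hat y_t-h(z_{i_t})|\lesssim1/n$.

Let $\Phi$ be the symmetric stochastic matrix on cells with entry $1/(4M)$ between neighbors and the remaining mass on the diagonal. For $s$ in cell $b$, put $\phi_a(s)=\Phi(a,b)$. Given the network trajectory, draw labels independently with probabilities $\phi_a(z_{i_t})$.

Let $\rho_w$ and $\hat\pi_w$ be the laws of $z_{i_{t-1}}$ and $z_{i_t}$ given the first $t-1$ labels $w$. As before, $\beta_a=\hat\pi_w(\phi_a)$ and $\beta_a\rho_{wa}=\phi_a\hat\pi_w$. Define
$$f_w(s)=\int\rho_w(\mathrm dz)\,p(z,s),\qquad\|e\|_\square=\max_{\text{cells }a}|e|(a)/v.$$
Note that $\|e\|_1\le\|e\|_\square\le\|e\|_1/v$. Lemma 3 and the second bound in (B.1) give
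$$\hat\pi_w=f_w\lambda_m+\hat e_w,\qquad\|\hat e_w\|_\square\lesssim\delta/n.$$
In particular, $v/(2\kappa)\le\beta_a\le2\kappa v$ when $c$ is small.

**Step 3: the error recursion.** We construct probability measures $\pi_w=f_w\lambda+e_w$, starting from $e_\emptyset=0$. Suppose $\pi_w$ is given and $\|e_w\|_\square\le1/(2\kappa)$. Put
$$\mu=\pi_w-\hat\pi_w=f_w\Delta+e_w-\hat e_w,$$
$$d_a^*=((\beta_a-\phi_a)\mu)P,\qquad d_a=1_{E\setminus\mathcal N}\,d_a^*+d_a^*(\mathcal N)\lambda.$$
Both families sum to zero over $a$, and the density of $d_a^*$ has modulus $\lesssim v$.

Define $\pi_{wa}$ by $\beta_a\pi_{wa}=(\phi_a\pi_w)P+d_a$. Since $(\phi_a\hat\pi_w)P=\beta_af_{wa}\lambda$, we obtain
$$e_{wa}=e_wP+u,\qquad u=(f_w\Delta-\hat e_w)P+(d_a-d_a^*)/\beta_a,$$
and $e_{wa}$ has mass zero.

By (B.1) with $D=E$, the density of $(f_w\Delta)P$ has modulus at most $\delta/n$ off $\mathcal N$. On $\mathcal N$ it has modulus at most $\kappa^2$. The last term of $u$ has total variation $\lesssim\lambda(\mathcal N)$. Hence $\|u\|_\square\le C_4\delta/n$, with $C_4=C_4(M,\kappa)$.

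The bounds on $p$ give $\|e_wP\|_1\le(1-\kappa^{-1})\|e_w\|_1$ and $\|e_wP\|_\square\le\kappa\|e_w\|_1$. The recursion therefore preserves
$$\|e_w\|_1\le\kappa C_4\,\delta/n,\qquad\|e_w\|_\square\le(\kappa^2+1)C_4\,\delta/n.\tag{B.2}$$
For small $c$, it also preserves $\|e_w\|_\square\le1/(2\kappa)$.

**Step 4: the flows.** To complete the inductive step, we verify (A.1). Fix $s'\notin\mathcal N$, and let $F(D)=\int_Dp(s,s')\,\mu(\mathrm ds)$ for each block $D$. By (B.1) and (B.2), a block of level $l$ satisfies
$$|F(D)|\lesssim\delta v2^{lM/2}+(\delta/n)\,v2^{lM}\lesssim\delta v\,2^{l(M-1)}.$$
In particular, $|F(E)|\lesssim\delta/n$. The density of $d_a^*$ at $s'$ is
$$\big[F(a)-(\Phi F)(a)\big]+\big[\beta_aF(E)-F(a)\big].$$
The first bracket is the divergence of the flow $(F(a)-F(b))/(4M)$, which has modulus $\lesssim\delta v$. The second bracket satisfies the hypothesis of Lemma 4 with $b\lesssim\delta v$. So does the vector $(d_a^*(\mathcal N))_a$, whose entries have modulus $\lesssim v\delta/n$.

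Thus, for every $s'\in E$, the densities of the $d_a$ form the divergence of a flow of modulus $\lesssim J\delta v=cv$. This flow is Borel in $s'$ by linearity. For neighbors $a,b$, the product $\phi_a\phi_b$ is at least $1/(8M)$ on cell $a$, and this cell has $\pi_w$-mass at least $v/(2\kappa)$. Hence
$$(\phi_a\phi_b\pi_w)P\ge\frac{v}{16M\kappa^2}\,\lambda .$$
So (A.1) holds when $c$ is small.

Apply Lemma 1 and identify the label sequences. At every time, both $s_t$ and $z_{i_t}$ lie in cell $L_t$ or one of its neighbors. Thus $\sup_t|\hat y_t-y_t|\lesssim1/n$ almost surely, and the width is $m\lesssim n^MJ^3$. Take $n$ comparable to $1/\epsilon$. For the tanh and logistic sigmoids, $S=\zeta^{-1}\log(1/\zeta)$ suffices in Lemma 3, which gives the bound on the parameters. ∎

**Proof of Theorem 3, part 2.** Let $a=1-1/\kappa$ and $s_0=0$. Divide $E\times E$ into $n^{2M}$ cubes, where $n$ is now any integer, and halve each cube in the first coordinate of $s'$. Put $p=1+a$ on one open half and $p=1-a$ on the other, with $p=1$ on all boundaries. This gives $2^{n^{2M}}$ systems in $\mathcal D_{M,\kappa}$. In each of them $s_1$ is uniform, so $(s_1,s_2)$ has density $p$.

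For two distinct systems, some half-cube $\Gamma$ has density $1+a$ under the first and $1-a$ under the second. Take $n=\lfloor c/\epsilon\rfloor$ with $c$ so small that $2((1+12c)^{2M}-1)\le a$. The coordinatewise $3\epsilon$-enlargement of $\Gamma$ then has probability at most $|\Gamma|$ under the second system.

Suppose that networks shadowing these systems, when given the same input, have outputs within $\epsilon$ at $t=1,2$ outside an event of probability $a|\Gamma|/2$. Then $(1+a)|\Gamma|\le|\Gamma|+a|\Gamma|/2$, a contradiction.

Pad all networks to $H$ neurons and $H$ inputs. By Chebyshev's inequality, $|x_0|,|x_1|\lesssim\sqrt H\,n^M$ outside an event of probability $a|\Gamma|/2$. For such inputs, $(\hat y_1,\hat y_2)$ is Lipschitz in the $O(H^2)$ parameters, with a constant polynomial in $H$, $b$ and $n$. The parameter set can therefore be split into $\exp(O(H^2\log(Hb/\epsilon)))$ parts, each of which serves at most one system. Comparison with $2^{n^{2M}}$ proves the bound. ∎

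## Appendix C. The Two Obstructions

**Proof of Proposition 3, part 1.** Take $M=I=1$, $g(s,x)=x$ and $h=\cos$. For any RNN, $C\sigma(Ar+Bx-\theta)$ converges as $x\to\infty$, uniformly over bounded $r$. Choose two intervals so far out that it is within $0.1$ of its limit on both, with $\cos\ge0.9$ on one and $\cos\le-0.9$ on the other. For each hidden state, the error is at least $0.8$ on one of these intervals. At every step, such an error thus has conditional probability bounded away from zero. It therefore occurs almost surely. ∎

**Proof of Proposition 3, part 2.** Take $s_0=0$ and $s_{t+1}=s_t/2+\xi_t$, where $\xi_t$ is the standard Cauchy variable obtained from $x_t$ by the quantile transform. Then (A1) holds. The drift inequality follows from $\mathrm E|\xi_0|^{1/2}<\infty$.

For $n\in\{4^2,4^3,\dots\}$ and $1\le j,t\le n$, let $I_{n,j,t}$ be the interval of radius 2 centered at $(1+\frac j{2n})2^{2n-t+1}$. These intervals are at distance at least one from each other. Give $h$ a constant value on each interval, chosen independently and uniformly from $\{1,\dots,64\}$. Interpolate linearly, and extend by a constant to the left. Then $h$ is bounded and Lipschitz.

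Suppose $\xi_0$ is within 1 of the center of $I_{n,j,1}$ and $|\xi_1|,\dots,|\xi_{n-1}|\le1$. Then $s_t\in I_{n,j,t}$ for $1\le t\le n$. This event has probability at least
$$\frac{16^{-n}}{2\pi}\cdot2^{-(n-1)}\ge\frac{32^{-n}}4.$$
So there are $n$ independent uniform words in $\{1,\dots,64\}^n$, each of which equals $(y_1,\dots,y_n)$ with probability at least $32^{-n}/4$.

Let $\mathcal R_k$ be the set of RNNs whose width, input dimension and parameter magnitudes are at most $k$. For large $n$, all coordinates of the first $n$ inputs are bounded by $n$, except with probability at most $32^{-n}/8$. For such inputs, the first $n$ outputs are Lipschitz in the parameters with constant $e^{O_k(n)}$. Hence $\mathcal R_k$ has a net of $e^{O_k(n)}$ networks, independent of $h$, that reproduces these outputs within $1/8$.

Call a word *heavy* for a network if its first $n$ outputs are within $3/8$ of that word with probability at least $32^{-n}/8$. These events are disjoint, so a network has at most $8\cdot32^n$ heavy words. If a member of $\mathcal R_k$ $\frac14$-shadows the system, all $n$ random words are heavy for one member of the net. Over the choice of $h$, this has probability at most
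$$e^{O_k(n)}\,(8\cdot2^{-n})^n\longrightarrow0 .$$
Taking the union over $k$, almost every choice of $h$ admits no $\frac14$-shadowing RNN. ∎
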